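# On Maps which are Pseudoaffine at Prescribed Distances

Claude

*Autonomous unpublished manuscript*

Bianchi, Hadjisavvas and Schaible proved that if $T$ and $-T$ are pseudomonotone on $\mathbb R^n$, then $T(x)=g(x)(Ax+u)$ with $g$ positive and $A$ skew-symmetric. We ask what survives when the hypothesis is imposed only on pairs of points whose distance lies in a nonempty set $\Delta\subseteq(0,\infty)$. For $n\ge3$ we find all such maps, without any regularity assumption: one further term appears, given by a derivation of the field $\mathbb R$. Hence, for $n\geq 3$, the original conclusion persists if and only if $\mathbb R$ is algebraic over the field generated by the ratios of elements of $\Delta$. In these dimensions continuum many distances are therefore necessary, although one is enough for measurable maps. For $n=2$, one distance is not enough even for real analytic maps, and we determine the sets $\Delta$ that are enough for continuous maps.

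*Keywords:* Pseudomonotone map, pseudoaffine map, Beckman–Quarles theorem, derivation

*2020 Mathematics Subject Classification:* 47H05, 26B25, 51M05, 39B52

## 1. Introduction

A map $T:\mathbb R^n\to\mathbb R^n$ is *pseudoaffine* if $T$ and $-T$ are pseudomonotone in the sense of Karamardian [6], that is, if
$$\langle T(x),y-x\rangle\ge0\iff\langle T(y),y-x\rangle\ge0 \tag{1}$$
for all $x,y$. These maps generalize the gradients of pseudolinear functions and arose in the study of variational inequalities [3]. Bianchi, Hadjisavvas and Schaible described them completely.

**Theorem 1.1** ([2, Theorem 1.4])**.** *The pseudoaffine maps on $\mathbb R^n$ are exactly the maps*
$$T(x)=g(x)(Ax+u), \tag{2}$$
*where $g$ is a positive function, $A$ is linear and skew-symmetric, and $u\in\mathbb R^n$.*

If $T$ is viewed as a velocity field, then (1) says that the two ends of any rod move in the same sense along the rod. The conclusion is that $T$ is an infinitesimal rigid motion, apart from its speed. For rigid motions themselves, rods of one length are enough: by the Beckman–Quarles theorem [1], a self-map of $\mathbb R^n$, $n\ge2$, which preserves distance one is an isometry. We determine how far Theorem 1.1 can be improved in this direction.

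Let $\Delta$ be a nonempty subset of $(0,\infty)$. We call $T$ *$\Delta$-pseudoaffine* if (1) holds whenever $\|x-y\|\in\Delta$. A *derivation* is an additive function $D:\mathbb R\to\mathbb R$ with $D(st)=sD(t)+tD(s)$; it acts on vectors coordinatewise. Our main result is the following.

**Theorem 1.2.** *Let $n\ge3$ and $r\in\Delta$. A map $T:\mathbb R^n\to\mathbb R^n$ is $\Delta$-pseudoaffine if and only if*
$$T(x)=g(x)\big(Ax+u+D(x/r)\big), \tag{3}$$
*where $g,A,u$ are as in Theorem 1.1 and $D$ is a derivation with $D(s/r)=0$ for all $s\in\Delta$.*

The "if" part is a short computation. Let $D$ be any derivation and put $V(x)=Ax+u+D(x/r)$. Since $\langle Dz,z\rangle=\frac12D(\|z\|^2)=\|z\|D(\|z\|)$, we have
$$\langle V(x+kh),h\rangle=\langle V(x),h\rangle+k\|h\|\,D(\|h\|/r),\qquad k\in\mathbb Z .$$
Thus, for every map of the form (3) and every $s>0$,
$$T\text{ is }\{s\}\text{-pseudoaffine}\iff D(s/r)=0. \tag{4}$$

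Theorem 1.2 gives the exact limit of the improvement. Let $K_\Delta$ be the subfield of $\mathbb R$ generated by the ratios of elements of $\Delta$.

**Corollary 1.3.** *Let $n\ge3$, $r\in\Delta$ and $s>0$.*

*a) Every $\Delta$-pseudoaffine map on $\mathbb R^n$ is $\{s\}$-pseudoaffine if and only if $s/r$ is algebraic over $K_\Delta$.*

*b) Every $\Delta$-pseudoaffine map on $\mathbb R^n$ has the form (2) if and only if $\mathbb R$ is algebraic over $K_\Delta$. In that case $\Delta$ has the cardinality of the continuum.*

**Proof.** A real number is annihilated by all derivations vanishing on a subfield $K$ if and only if it is algebraic over $K$; see [7, Chapter 14]. So (a) follows from Theorem 1.2 and (4). The same facts give (b): either $D$ must vanish, or it can be chosen so that (3) is not pseudoaffine. Finally, a field algebraic over $K_\Delta$ has at most $\max(\aleph_0,|\Delta|)$ elements. □

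For example, the positive points of the ternary Cantor set $C$ are enough, since $1\in C$ and $C+C=[0,2]$. In the other direction, delete one element from a transcendence basis of $\mathbb R$ over $\mathbb Q$, and let $\Delta$ consist of the positive numbers algebraic over the field generated by the rest. This set is not enough, but it becomes so when any one new distance is added.

**Corollary 1.4.** *Let $n\ge3$ and $r>0$. If $T:\mathbb R^n\to\mathbb R^n$ is $\{r\}$-pseudoaffine and one coordinate $T_i$ is Lebesgue measurable, then $T$ has the form (2).*

**Proof.** On some bounded set $M$ of positive measure, $T_i\ge0$ throughout or $T_i\le0$ throughout. By (3), the additive function $x\mapsto D(x_i/r)$ is bounded on one side on $M$, hence on $M+M$. This set has interior points by Steinhaus' theorem. An additive function bounded on one side on an interval is linear [7], and $D(1)=0$. So $D=0$. □

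The plane behaves differently.

**Theorem 1.5.** *If $\Delta\subseteq c\mathbb Z$ for some $c>0$, there is a real analytic $\Delta$-pseudoaffine map on $\mathbb R^2$ which is not pseudoaffine. For every other $\Delta$, all continuous $\Delta$-pseudoaffine maps on $\mathbb R^2$ have the form (2).*

We do not classify the discontinuous $\Delta$-pseudoaffine maps of the plane.

We know of no earlier work on (1) at restricted distances. The closest results concern equations rather than signs. Tyszka [9] proved that a unit-distance preserving map from $\mathbb R^2$ to $\mathbb F^2$, where $\mathbb F$ is a field extending $\mathbb R$, is a coordinatewise field homomorphism followed by an affine isometry. The derivation in (3) is an infinitesimal counterpart of that homomorphism. Boros and Erdei [4] characterized derivations among additive functions by an equation on the unit circle, and Proposition 7.4 below is a vector statement of the same kind. The role of algebraic distances in unit-distance rigidity goes back to Maehara [8].

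The difficulty here is that (1) relates only signs, so the factor $g$ has to be constructed. The arguments of [2] use whole lines, and they rest on the automatic continuity of $T/\|T\|$, which fails for (3). Our proof of Theorem 1.2 does not use Theorem 1.1. It studies, for each fixed direction $e$, the sign of $\langle T(\cdot),e\rangle$, a viewpoint familiar from the kinetic formulation in [5].

Section 2 collects elementary facts, and Section 3 proves Theorem 1.5. In Section 4 we attach a sense of rotation to certain countable planes. In Section 5 we compare these senses along parallel lines; this is where $n\ge3$ first enters. Section 6 shows that the signs are those of affine functions on the cosets of certain dense subgroups. In Section 7 we construct $g$ and complete the proof of Theorem 1.2.

We write $sp(S)$ for the real span of $S$, and
$$\sigma(x,v)=\operatorname{sgn}\langle T(x),v\rangle\in\{-1,0,1\}.$$
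For vectors, $a\sim b$ means that $a=\lambda b$ for some $\lambda>0$. A map has *constant direction* on a set if all its values there are related by $\sim$. A *quarter turn* of a plane is a rotation through $\pm\pi/2$.

A nonzero vector is *integral* if its length is an integer. Linearly independent unit vectors $e,f$ form a *rational pair* if $\langle e,f\rangle\in\mathbb Q$. They are *adjacent* if $\langle e,f\rangle=\pm\frac1{2m}$ for some positive integer $m$.

## 2. Elementary properties

Exchanging $x$ and $y$ in (1) shows that $T$ is $\{s\}$-pseudoaffine exactly when
$$\sigma(x+se,e)=\sigma(x,e)\quad\text{for all }x\text{ and all unit vectors }e. \tag{5}$$
The real numbers $s$ satisfying (5) form an additive group. In particular, a $\{1\}$-pseudoaffine map satisfies
$$\sigma(x+kv,v)=\sigma(x,v)\quad\text{for integral }v\text{ and }k\in\mathbb Z. \tag{6}$$

**Lemma 2.1.** *If $a\not\sim b$, there is a nonempty open set of unit vectors $v$ on which $\operatorname{sgn}\langle a,v\rangle$ and $\operatorname{sgn}\langle b,v\rangle$ are constant and the first is larger. Hence $a\sim b$ if the two signs agree on a dense set of unit vectors.*

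**Proof.** Take the directions close to that of $a/\|a\|-b/\|b\|$, omitting a term if its vector is zero. □

**Lemma 2.2.** *a) Let $E$ be the $\mathbb Q$-span of at least two linearly independent unit vectors with rational scalar products. The unit vectors of $E$ are dense in the unit sphere of $sp(E)$.*

*b) Let $n\ge3$, let $a,b$ be linearly independent, and let $|c|<\|a\|$. The points with $\langle v,b\rangle\in\mathbb Q$ are dense in $\Sigma=\{v:\|v\|=1,\ \langle v,a\rangle=c\}$. Hence the unit vectors with $\langle v,a\rangle,\langle v,b\rangle\in\mathbb Q$ are dense in the unit sphere.*

**Proof.** For (a), fix a unit vector $e\in E$ and consider $2\langle e,w\rangle w/\|w\|^2-e$ for $w\in E\setminus\{0\}$. For (b), $\Sigma$ is a sphere of dimension $n-2\geq1$, and $\langle\cdot,b\rangle$ is nonconstant on each of its open caps. So it takes a rational value on each cap. □

## 3. The case $n=2$

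**Proposition 3.1.** *Let $\theta(s)=\frac1{10}\sin2\pi s$ and let $J$ be a quarter turn of $\mathbb R^2$. There is a real analytic map $T:\mathbb R^2\to\mathbb R^2$ such that, for all $x$ and all unit vectors $e$,*
$$\sigma(x,e)=\operatorname{sgn}\big(\langle Jx,e\rangle-\theta(\langle x,e\rangle)\big). \tag{7}$$

**Proof.** Write $\theta(s)=s\mu(s^2)$ with $\mu$ entire, and put $\Phi(z)=z(1+\mu(z)^2)$. Then $\Phi(s^2)=s^2+\theta(s)^2$ and
$$\Phi'(s^2)=1+\theta(s)\theta'(s)/s\ge1-(\pi/5)^2>0 .$$
So $\Phi$ is a bijection of $[0,\infty)$ whose inverse is analytic, also at $0$. Define
$$T(x)=Jx-\mu\big(\Phi^{-1}(\|x\|^2)\big)\,x .$$

Relation (7) is clear for $x=0$. Otherwise write $\|x\|^2=\Phi(s^2)$ with $s>0$. The point $(a,b)=(\langle x,e\rangle,\langle Jx,e\rangle)$ lies on the circle $a^2+b^2=\Phi(s^2)$, and $\langle T(x),e\rangle=b-\mu(s^2)a$. On this circle, both $b-\mu(s^2)a$ and $b-\theta(a)$ vanish exactly at $\pm(s,\theta(s))$. Both are positive at $(0,\|x\|)$ and negative at $(0,-\|x\|)$. Their signs therefore agree on the whole circle. □

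**Proof of Theorem 1.5.** The right side of (7) is unchanged when $x$ is replaced by $x+e$, so (5) holds for every integer $s$. However, $\sigma(e/4,e)=-1$ and $\sigma(3e/4,e)=1$. Thus $x\mapsto T(x/c)$ is the required example.

If $\Delta$ lies in no $c\mathbb Z$, it generates a dense subgroup of $\mathbb R$. Let $T$ be continuous and $\Delta$-pseudoaffine. The sets $\{s:\sigma(x+se,e)=1\}$ and $\{s:\sigma(x+se,e)=-1\}$ are open and invariant under this subgroup. Each is therefore empty or equal to $\mathbb R$. So $T$ is pseudoaffine, and Theorem 1.1 applies. □

## 4. Properties on rational planes

From now until the proof of Theorem 1.2, $T$ is a $\{1\}$-pseudoaffine map on $\mathbb R^n$.

The *plane* of a rational pair $(e,f)$ is $\Pi=\mathbb Qe+\mathbb Qf$. Any two independent unit vectors of $\Pi$ form a rational pair with the same plane. Let $T_\Pi(x)$ be the orthogonal projection of $T(x)$ on $sp(\Pi)$, and let $\Gamma_\Pi$ be the group generated by the unit vectors of $\Pi$. This group contains all integral vectors of $\Pi$. A *lattice* will mean a subgroup of $\Pi$ of rank two generated by finitely many integral vectors.

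**Lemma 4.1.** *Let $\Lambda$ be a lattice and $I$ a nonempty open arc of the unit circle of $sp(\Pi)$. Then $\Lambda$ is generated by its integral vectors with direction in $I$.*

**Proof.** Let $p\in\Lambda$ be integral and let $N$ be a positive integer. Choose a positive multiple $M$ of $N$ with $M\langle a,b\rangle/\|p\|^2\in N\mathbb Z$ for all $a,b\in\Lambda$. For nonzero $w\in p+M\Lambda$ put
$$v=2\frac{\langle p,w\rangle}{\|p\|^2}\,w-\frac{\|w\|^2}{\|p\|^2}\,p .$$
Both fractions lie in $1+N\mathbb Z$. Hence $v\in p+N\Lambda$, and $\|v\|=(\|w\|^2/\|p\|^2)\|p\|$ is an integer. The direction of $v$ is the reflection of that of $p$ in the line $\mathbb Rw$, and these lines are dense. So $p+N\Lambda$ contains integral vectors with direction in any given open arc.

The subgroup generated by the vectors in the statement thus has rank two, so it contains $N\Lambda$ for some $N$. By the previous paragraph it then contains every integral $p\in\Lambda$. □

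**Lemma 4.2.** *On a translate $x+\Lambda$ of a lattice, either $T_\Pi$ has constant direction, or the directions of its nonzero values are dense in the circle.*

**Proof.** Let $C$ be the closure of the set of these directions. Suppose that $y,z\in x+\Lambda$ and that, on an open arc $I$, the functions $\sigma(y,\cdot)$ and $\sigma(z,\cdot)$ are constant and the first is larger. We claim that both quarter turns of every $v\in I$ lie in $C$.

Take a short arc $I'\subseteq I$ around $v$. By Lemma 4.1, $z-y=\sum_{i=1}^mk_iv_i$, where $k_i\in\mathbb Z$ and the $v_i\in\Lambda$ are integral with directions in $I'$. Number the $v_i$ counterclockwise and put $y_i=y+\sum_{j\le i}k_jv_j$. By (6), $\sigma(y_{i-1},v_i)=\sigma(y_i,v_i)$, whereas $\sigma(y_0,v_1)>\sigma(y_m,v_m)$. So for some $i<m$,
$$\sigma(y_i,v_i)>\sigma(y_i,v_{i+1}).$$
Then $T_\Pi(y_i)\neq0$, and its direction is the clockwise quarter turn of a point of $I'$. Numbering the $v_i$ clockwise gives the other quarter turn. Shrinking $I'$ proves the claim.

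If the direction of $T_\Pi$ is not constant, Lemma 2.1 and the claim show that $C$ contains two opposite open arcs. Hence for every unit vector $v\in sp(\Pi)$ there are $y,z\in x+\Lambda$ with $\sigma(y,v)=1$ and $\sigma(z,v)=-1$. The claim now applies near every $v$, so $C$ is the whole circle. □

We say that $T$ *turns at $(x,\Pi)$* if $T_\Pi$ does not have constant direction on $x+\Gamma_\Pi$.

**Lemma 4.3.** *Suppose that $T$ turns at $(x,\Pi)$. Let $p,q\in\Pi$ be independent, with $p$, $q$ and $p+q$ integral, and let $y\in x+\Gamma_\Pi$. Then each of the sequences*
$$\alpha(j)=\sigma(y+jq,p),\qquad\beta(i)=\sigma(y+ip,q)\qquad(i,j\in\mathbb Z)$$
*takes both values $\pm1$. One of them is nondecreasing and the other is nonincreasing.*

**Proof.** Put $\Lambda_0=\mathbb Zp+\mathbb Zq$. There is a lattice $\Lambda\supseteq\Lambda_0$ such that the direction of $T_\Pi$ is not constant on $x+\Lambda$. By Lemma 4.2, infinitely many directions occur there. As $\Lambda/\Lambda_0$ is finite, the direction is nonconstant on some $z+\Lambda_0\subseteq x+\Lambda$, and so the directions on $z+\Lambda_0$ are dense.

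For a unit vector $v\in\Pi$, the function $\sigma(\cdot,v)$ then takes both values $\pm1$ on $z+\Lambda_0$. By (6) it does so on $z+v+\Lambda_0$, where the directions are consequently dense too. Repeating this step, we find that they are dense on $y+\Lambda_0$.

By (6), at $w=y+ip+jq$ we have $\sigma(w,p)=\alpha(j)$ and $\sigma(w,q)=\beta(i)$. This gives the first assertion. If $\alpha(j)<\alpha(j+1)$ and $\beta(i)<\beta(i+1)$, then
$$\langle T(w),p+q\rangle\le0\le\langle T(w+p+q),p+q\rangle ,$$
with at least one strict inequality. This contradicts (6). So $\alpha$ and $\beta$ cannot both have an ascent, and similarly they cannot both have a descent. Since neither is constant, the second assertion follows. □

**Proposition 4.4.** *To each point $x$ and each rational pair $(e,f)$, with plane $\Pi$, corresponds a number $\tau(x;e,f)\in\{-1,0,1\}$ with the following properties, in which $k$ ranges over $\mathbb Z$.*

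*a) If $T$ turns at $(x,\Pi)$, then $\tau(x;e,f)\ne0$ and $\sigma(x+ke,f)=\tau(x;e,f)\operatorname{sgn}k$ for large $|k|$. Otherwise $\tau(x;e,f)=0$ and $\sigma(x+ke,f)$ is independent of $k$.*

*b) $\tau(x;e,f)=-\tau(x;f,e)=\tau(x+e;e,f)=\tau(x+f;e,f)$.*

*c) There is a positive integer $N=N(e,f)$ such that $k\mapsto\sigma(x+kNe,f)$ is monotone for every $x$. If $e,f$ are adjacent, one can take $N=1$.*

**Proof.** Choose a unit vector of $\Pi$ other than $\pm e,\pm f$ and clear denominators. This gives nonzero integers $a,b$ with $ae+bf$ integral. If $\langle e,f\rangle=\pm\frac1{2m}$, we take $a=1$, which is possible because $\|e\mp mf\|=m$. Put $N=|a|$.

Everything is clear if $T$ does not turn at $(x,\Pi)$. If it does, apply Lemma 4.3 with $p=ae$ and $q=bf$. For $y\in x+\Gamma_\Pi$, the sequences
$$\sigma(y+k|a|e,f)\quad\text{and}\quad\sigma(y+k|b|f,e)$$
take both values $\pm1$ and are monotone in opposite senses. The first is unchanged when $y$ is replaced by $y+f$, and the second when $y$ is replaced by $y+e$. So both senses are invariant under both translations.

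Let $\tau(y;e,f)$ be the limit of the first sequence as $k\to+\infty$. Using $y=x,x+e,\dots,x+(|a|-1)e$, we obtain (a). Parts (b) and (c) follow as well. □

We take $N(e,f)=1$ for adjacent vectors. By (a) and (c), if $k>k'$ are multiples of $N(e,f)$ and $\varepsilon=\pm1$, then
$$\sigma(x+ke,f)=\varepsilon=-\sigma(x+k'e,f)\ \Longrightarrow\ \tau(x;e,f)=\varepsilon. \tag{8}$$

## 5. Properties along parallel lines

Henceforth $n\ge3$. The next lemma adapts to signs the classical argument that a trilinear form vanishes if it is symmetric in its first two arguments and skew-symmetric in its last two.

**Lemma 5.1.** *Suppose that any two of $e,f,v$ form a rational pair, and that $f,v$ are adjacent. Then $\tau(x;e,v)\,\tau(x+f;e,v)\ge0$ for all $x$.*

**Proof.** Fix $x$. For a permutation $(a,b,c)$ of $(e,f,v)$ and $\varepsilon=\pm1$, let $B_\varepsilon(a,b,c)$ be the statement
$$\tau(x+ka;b,c)=\varepsilon\operatorname{sgn}k\quad\text{for all large }|k| .$$
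By Proposition 4.4(b), it implies $B_{-\varepsilon}(a,c,b)$.

It also implies $B_\varepsilon(b,a,c)$. Indeed, fix a large positive multiple $K$ of $N(a,c)$. For large $|j|$ we have $\sigma(x\pm Ka+jb,c)=\pm\varepsilon\operatorname{sgn}j$. Then (8) gives $\tau(x+jb;a,c)=\varepsilon\operatorname{sgn}j$.

Alternating the two implications, we get
$$B_\varepsilon(a,b,c)\Rightarrow B_\varepsilon(b,a,c)\Rightarrow B_{-\varepsilon}(b,c,a)\Rightarrow B_{-\varepsilon}(c,b,a)\Rightarrow B_\varepsilon(c,a,b)\Rightarrow B_\varepsilon(a,c,b)\Rightarrow B_{-\varepsilon}(a,b,c).$$
So none of these statements is true.

Now suppose that $\tau(x+f;e,v)=\varepsilon=-\tau(x;e,v)$. For large $|k|$,
$$\sigma(x+ke+f,v)=\varepsilon\operatorname{sgn}k=-\sigma(x+ke,v).$$
Since $N(f,v)=1$, relation (8) yields $B_\varepsilon(e,f,v)$, a contradiction. □

Fix a unit vector $e$ for the rest of this section. Call $x$ *active* if $\sigma(x,e)\ne0$ and $\tau(x;e,f)\ne0$ for some rational pair $(e,f)$.

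**Lemma 5.2.** *For each active $x$ there is a unique unit vector $d(x)\perp e$ such that $\tau(x;e,f)=\operatorname{sgn}\langle d(x),f\rangle$ for all rational pairs $(e,f)$ with $\langle d(x),f\rangle\ne0$.*

**Proof.** Put $U_k=T(x+ke)/|\langle T(x+ke),e\rangle|$ for $k\in\mathbb Z$. Then $\langle U_k,e\rangle=\sigma(x,e)$. The map $T$ turns at $(x,\Pi)$ for some plane $\Pi$ containing $e$. For each unit vector $v\neq\pm e$ in $\Pi$, the sequence $\langle U_k,v\rangle$ takes both signs. Since $v$ can be arbitrarily close to $e$, the sequence $U_k$ is unbounded.

Choose $k_j$ such that $\|U_{k_j}\|\to\infty$ and $(\operatorname{sgn}k_j)U_{k_j}/\|U_{k_j}\|$ converges to a unit vector $d$. Then $|k_j|\to\infty$ and $d\perp e$.

If $\tau(x;e,f)=0$, the projections of the $U_k$ on $sp(e,f)$ have the same direction and the same nonzero scalar product with $e$. They are therefore equal, and $\langle d,f\rangle=0$. If $\tau(x;e,f)\neq0$, Proposition 4.4(a) gives $\tau(x;e,f)\langle d,f\rangle\ge0$. Thus $d$ has the stated property. Uniqueness follows from Lemmas 2.1 and 2.2. □

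**Lemma 5.3.** *Let $x$ be active, $\varepsilon=\sigma(x,e)$, and let $f$ be adjacent to $e$ with $\varepsilon\langle d(x),f\rangle<0$. Then $x+f$ is active, $\sigma(x+f,e)=\varepsilon$ and $d(x+f)=d(x)$.*

**Proof.** We have $\tau(x;f,e)=\varepsilon$, so $k\mapsto\varepsilon\sigma(x+kf,e)$ is nondecreasing. Hence $\sigma(x+f,e)=\varepsilon$. Also $\tau(x+f;e,f)\ne0$, so $x+f$ is active. Put $d=d(x)$ and $d'=d(x+f)$.

The projection $f'$ of $f$ on $d^\perp$ is nonzero, since $\langle f,e\rangle\ne0$. Choose a positive integer $m$ with $\frac1{2m}<\|f'\|$, and let $\Sigma=\{v:\|v\|=1,\ \langle v,f\rangle=\frac1{2m}\}$. By Lemmas 5.1 and 5.2,
$$\langle d,v\rangle\langle d',v\rangle\ge0 \tag{9}$$
for every $v\in\Sigma$ forming a rational pair with $e$. By Lemma 2.2(b), (9) holds on all of $\Sigma$.

The set $\Sigma\cap d^\perp$ is a sphere of positive radius (two points if $n=3$) in an affine hyperplane of $d^\perp$ missing the origin. So it spans $d^\perp$. For $v_0$ in this set, $v_0$ and $f'$ are independent, and hence $d\notin sp(v_0,f)$. Therefore $\langle d,\cdot\rangle$ takes both signs on $\Sigma$ in every neighbourhood of $v_0$, and (9) forces $\langle d',v_0\rangle=0$. Thus $d'=\pm d$, and (9) excludes the minus sign. □

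Let $G_e=\{h\in\mathbb R^n:\langle h,e\rangle\in\mathbb Q\}$. This is a dense subgroup of $\mathbb R^n$.

**Lemma 5.4.** *Let $d\perp e$ be a unit vector. Every $h\in G_e$ with $\langle d,h\rangle<0$ is a finite sum of vectors $f$ adjacent to $e$ with $\langle d,f\rangle<0$. In particular, the vectors adjacent to $e$ generate $G_e$.*

**Proof.** Let $S$ be the set of such sums. Write $h=qe-sd+\lambda w$, where $q\in\mathbb Q$, $s>0$, and $w$ is a unit vector orthogonal to $e$ and $d$.

First, $S$ contains a neighbourhood of $-sd$ in $sp(d,w)$. To see this, fix an integer $M>s$. For $z\in sp(d,w)$ near $-sd/M$, choose $z^*\in sp(d,w)$ with $z^*\perp z$ and $\|z^*\|^2=3-\|z\|^2$. The vectors $\frac12\big(z\pm(e+z^*)\big)$ are adjacent to $e$, and their scalar products with $d$ are close to $-s/(2M)$. So $z\in S$ and $Mz\in S$.

Next consider the vectors $\pm\frac1{2m}e\pm\sqrt{1-\frac1{4m^2}}\,w$, for all $m\geq 1$ and all choices of signs. Their finite sums form a group. It contains an element with $e$-coordinate $q$, and it contains the incommensurable vectors $\sqrt3\,w$ and $\frac12\sqrt{15}\,w$. So it contains $qe+\lambda'w$ with $\lambda'$ arbitrarily close to $\lambda$.

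Rotate each summand of such a sum slightly about the axis $\mathbb Re$, towards $-d$. We obtain $h'\in S$ with $\langle h',e\rangle=q$, as close as we wish to $qe+\lambda w$. Then $h-h'\in S$ by the first step, and so $h\in S$. □

## 6. The sign of $T$ in a fixed direction

**Proposition 6.1.** *Let $e$ be a unit vector and $X$ a coset of $G_e$ on which $\sigma(\cdot,e)$ is not constant. Then $\sigma(\cdot,e)$ takes both values $\pm1$ on $X$, and there is a unit vector $d\perp e$ such that*
$$y,z\in X,\quad\langle d,y\rangle<\langle d,z\rangle\ \Longrightarrow\ \sigma(y,e)\ge\sigma(z,e). \tag{10}$$

**Proof.** If $y\in X$ is active and $\varepsilon=\sigma(y,e)$, then Lemmas 5.3 and 5.4 give $\sigma(\cdot,e)=\varepsilon$ on
$$H(y)=\{z\in X:\varepsilon\langle d(y),z-y\rangle<0\}.$$

Since the vectors adjacent to $e$ generate $G_e$, there are $y\in X$ and $f$ adjacent to $e$ with $\sigma(y+f,e)\ne\sigma(y,e)$. By Proposition 4.4, $y+\mathbb Zf$ contains active points $y_\pm$ with $\sigma(y_\pm,e)=\pm1$. The sets $H(y_+)$ and $H(y_-)$ are disjoint and $X$ is dense, so $d(y_+)=d(y_-)$. Call this vector $d$. Comparison with $y_+$ or $y_-$ shows in the same way that $d(z)=d$ for every active $z\in X$.

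Now take $f$ adjacent to $e$ with $\langle d,f\rangle\neq0$. For each $z\in X$, the set $z+\mathbb Zf$ meets both $H(y_+)$ and $H(y_-)$, so $\tau(z;e,f)\ne0$. Thus every $z\in X$ with $\sigma(z,e)\ne0$ is active.

In the situation of (10), it follows that $\sigma(z,e)=1$ implies $y\in H(z)$, and that $\sigma(y,e)=-1$ implies $z\in H(y)$. This proves (10). □

In this setting, let $c_+$ be the supremum of $\langle d,y\rangle$ over the points of $X$ with $\sigma(y,e)=1$. Let $c_-$ be its infimum over those with $\sigma(y,e)=-1$. These numbers are finite and $c_+\le c_-$. On $X$, the sign is $1$ where $\langle d,y\rangle<c_+$ and $-1$ where $\langle d,y\rangle>c_-$. We call each $c\in[c_+,c_-]$ a *threshold*. It satisfies $\sigma(y,e)(c-\langle d,y\rangle)\ge0$ on $X$.

**Proposition 6.2.** *Let $e,X,d$ be as in Proposition 6.1.*

*a) There is only one threshold $c$, and $\sigma(y,e)=\operatorname{sgn}(c-\langle d,y\rangle)$ for all $y\in X$.*

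*b) Let $x\in X$, and let $(e,f)$ be a rational pair with plane $\Pi$ and $\langle d,f\rangle\ne0$. There are $y_0\in x+sp(\Pi)$ and a quarter turn $J$ of $sp(\Pi)$ such that $T_\Pi(y)\sim J(y-y_0)$ for all $y\in x+\Pi$.*

**Proof.** Take any $x,f$ as in (b), and put $P=x+\Pi$. Let $v\in\Pi$ be a unit vector, so that $\Pi+\Pi^\perp\subseteq G_v$. For $h\in\Pi^\perp$, the function $\sigma(\cdot,e)$ is nonconstant on $x+h+\mathbb Zf$. Hence $T$ turns at $(x+h,\Pi)$, and $\sigma(\cdot,v)$ takes both values $\pm1$ on $P+h$.

In particular, Proposition 6.1 applies to $v$ and $x+G_v$ and gives a unit vector $d^v\perp v$. We have $d^v\notin\Pi^\perp$, since otherwise $\sigma(\cdot,v)=-1$ on $P+h$ for a large multiple $h$ of $d^v$. So on the real plane $x+sp(\Pi)$, the level sets of $\langle d^v,\cdot\rangle$ are the lines parallel to $v$.

Choose thresholds for $e$ and for $f$. Let $l_e,l_f$ be the corresponding level lines and $y_0$ their common point. Write $y=y_0+\xi e+\eta f$. There are $\varepsilon,\varepsilon'\in\{-1,1\}$ such that
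$$\varepsilon\eta\,\sigma(y,e)\ge0,\qquad\varepsilon'\xi\,\sigma(y,f)\ge0\qquad(y\in P).$$
Let $v=ae+bf$ be a unit vector of $\Pi$ with $ab\ne0$. Then $\sigma(\cdot,v)\ge0$ at the points of $P$ in the open quadrant
$$Q_v=\{a\varepsilon\eta>0,\ b\varepsilon'\xi>0\},$$
and $\sigma(\cdot,v)\le0$ at those in the opposite quadrant.

If $\varepsilon'=\varepsilon$, then $Q_v$ contains a ray from $y_0$ parallel to $v$. In that case $\langle d^v,\cdot\rangle$ is unbounded above on $P\cap Q_v$, and $\sigma(\cdot,v)$ takes the value $-1$ there. Hence $\varepsilon'=-\varepsilon$.

The function $\lambda_v(y)=\varepsilon(a\eta-b\xi)$ has the same level lines as $\langle d^v,\cdot\rangle$, and its values on $P\cap Q_v$ form a dense subset of $(0,\infty)$. So $\langle d^v,\cdot\rangle$ must decrease as $\lambda_v$ increases. If $y\in P$ and $\lambda_v(y)>0$, pick $z\in P\cap Q_v$ with $\lambda_v(z)<\lambda_v(y)$. Then (10) gives $\sigma(y,v)\ge\sigma(z,v)\ge0$. Similarly, $\lambda_v(y)<0$ implies $\sigma(y,v)\le0$.

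Now $\lambda_v(y)$ is a positive multiple of $\langle J(y-y_0),v\rangle$, for a quarter turn $J$ independent of $v$. The vectors $v$ considered are dense in the circle. Consequently
$$T_\Pi(y)\in[0,\infty)\,J(y-y_0)\qquad(y\in P\setminus\{y_0\}). \tag{11}$$

A second threshold for $e$ would give (11) with a different centre on $l_f$. Then $T_\Pi$ would vanish on $P\setminus l_f$, although $\sigma(\cdot,e)=1$ at all points of $P$ in some half-plane. So the threshold $c$ is unique.

If $\langle d,x\rangle=c$, then $x+\mathbb Ze\subseteq l_e$, and (11) and (6) give $\sigma(x,e)=0$. As $x\in X$ was arbitrary, (a) follows.

Finally, (a) applied to $e$ and to $f$ shows that, for $y\in P$, we have $T_\Pi(y)=0$ exactly when $y=y_0$. With (11), this proves (b). □

**Proposition 6.3.** *For each unit vector $e$ there are a vector $d_e\perp e$ and a function $\varphi_e:\mathbb R^n\to\mathbb R$ such that*
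$$\operatorname{sgn}\varphi_e(y)=\sigma(y,e),\qquad\varphi_e(y+h)=\varphi_e(y)-\langle d_e,h\rangle\qquad(y\in\mathbb R^n,\ h\in G_e). \tag{12}$$
*For every rational pair, $\operatorname{sgn}\langle d_e,f\rangle=-\operatorname{sgn}\langle d_f,e\rangle$.*

**Proof.** Let $d(x,e)$ be the vector given by Proposition 6.1 for $x+G_e$, or $0$ if $\sigma(\cdot,e)$ is constant on that coset. By Propositions 6.2(a) and 4.4(a), $\tau(x;f,e)=-\operatorname{sgn}\langle d(x,e),f\rangle$ for every rational pair. Proposition 4.4(b) then gives
$$\operatorname{sgn}\langle d(x,e),f\rangle=-\operatorname{sgn}\langle d(x,f),e\rangle .$$
As functions of $x$, the left side is invariant under translations in $e^\perp$ and the right side under translations in $f^\perp$. Since $e^\perp+f^\perp=\mathbb R^n$, both are constant. By Lemmas 2.1 and 2.2, $d_e=d(x,e)$ does not depend on $x$.

If $d_e\ne0$, define $\varphi_e(y)=c-\langle d_e,y\rangle$, where $c$ is the threshold of $y+G_e$. Otherwise put $\varphi_e=\sigma(\cdot,e)$. □

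## 7. The case $n\ge3$

A *rescaling* of $T$ is a map $V$ with $V(y)\sim T(y)$ for all $y\in\mathbb R^n$.

**Lemma 7.1.** *Let $(e,e')$ be a rational pair with $d_e\ne0$. There are a rescaling $V$ and a linear map $B$ with $Be=d_e$ such that $V(y+h)=V(y)+Bh$ for all $y\in\mathbb R^n$ and $h\in\mathbb Qe+\mathbb Qe'$.*

**Proof.** Let $E$ be the $\mathbb Q$-span of $e$, $e'$ and an orthonormal basis of $\{e,e'\}^\perp$. The set $F$ of unit vectors $f\in E$ with $\langle d_e,f\rangle\ne0$ is dense in the unit sphere. For $f\in F$ put
$$\kappa_f=-\frac{\langle d_e,f\rangle}{\langle d_f,e\rangle}>0,\qquad\psi_f=\kappa_f\varphi_f .$$
By (12),
$$\psi_f(y+h)=\psi_f(y)-\kappa_f\langle d_f,h\rangle\qquad(h\in E). \tag{13}$$
We construct $V$ so that
$$\langle V(y),f\rangle=\psi_f(y)\qquad(y\in\mathbb R^n,\ f\in F). \tag{14}$$

If $\varphi_e(y)\ne0$, put $V(y)=\varphi_e(y)T(y)/\langle T(y),e\rangle$. Given $f\in F$, let $\Pi$ be the plane of $(e,f)$, and let $W(z)=J(z-y_0)$ be the map given by Proposition 6.2(b) on $y+\Pi$. On this dense subset of a real plane, $\varphi_e$ and $\psi_f$ are restrictions of nonconstant affine functions. They have the same signs as $\langle W,e\rangle$ and $\langle W,f\rangle$, respectively. Hence
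$$\varphi_e=\mu\langle W,e\rangle,\qquad\psi_f=\nu\langle W,f\rangle\qquad\text{on }y+\Pi,$$
with constants $\mu,\nu>0$. Take increments along $f$ in the first identity and along $e$ in the second:
$$-\langle d_e,f\rangle=\mu\langle Jf,e\rangle,\qquad\langle d_e,f\rangle=\nu\langle Je,f\rangle .$$
Since $J$ is skew-symmetric, $\mu=\nu$. As $T_\Pi(y)\sim W(y)$, we get $\langle T(y),f\rangle/\langle T(y),e\rangle=\psi_f(y)/\varphi_e(y)$, which is (14).

If $\varphi_e(y)=0$, pick $h\in F$. Then $\varphi_e(y\pm h)\ne0$, and $V(y)=\frac12\big(V(y+h)+V(y-h)\big)$ satisfies (14) by (13).

By (14) and Lemma 2.1, $V$ is a rescaling. Choose a basis $f_1,\dots,f_n$ in $F$ and define $B$ by $\langle Bh,f_i\rangle=-\kappa_{f_i}\langle d_{f_i},h\rangle$. Then $Be=d_e$, and (13) and (14) give the required identity. □

**Lemma 7.2.** *Let $V,V'$ be rescalings such that $V(y+se)=V(y)+sa$ and $V'(y+se)=V'(y)+sa'$ for all $y$ and all $s\in\mathbb Q$, where $a\ne0$. Then there is $\lambda>0$ with $a'=\lambda a$ and $V'=\lambda V$.*

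**Proof.** For all $y$ and $w$, the affine functions $\langle V(y)+sa,w\rangle$ and $\langle V'(y)+sa',w\rangle$ of $s$ have the same sign on $\mathbb Q$. Their slopes therefore have the same sign, so $a'=\lambda a$ with $\lambda>0$. If $\langle a,w\rangle\ne0$, they also have the same real zero, which gives $\langle V'(y),w\rangle=\lambda\langle V(y),w\rangle$. Such vectors $w$ span $\mathbb R^n$. □

**Proposition 7.3.** *$T$ has a rescaling $V$ such that $V-V(0)$ is additive.*

**Proof.** Suppose first that all $d_e$ vanish. For each $h$, (12) gives $\sigma(h,e)=\sigma(0,e)$ on the dense set of unit vectors with $\langle h,e\rangle\in\mathbb Q$. So the constant map $T(0)$ is a rescaling.

Otherwise fix $e$ with $d_e\ne0$. By Lemmas 7.1 and 7.2, there is exactly one rescaling $V$ with $V(y+se)=V(y)+sd_e$ for all $y$ and all $s\in\mathbb Q$.

Let $f\ne\pm e$ be a unit vector. By Lemma 2.2(b), there is $e'$ such that $(e,e')$ and $(e',f)$ are rational pairs and $\langle d_e,e'\rangle\ne0$. Then $d_{e'}\ne0$ by Proposition 6.3.

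The rescaling given by Lemma 7.1 for $(e,e')$ must be $V$. So there is a vector $a$ with $V(y+se')=V(y)+sa$ for all $y$ and all $s\in\mathbb Q$. Here $a\neq0$, because $\sigma(y+se',e)$ depends on $s$. By Lemma 7.2, the rescaling given by Lemma 7.1 for $(e',f)$ is a constant positive multiple of $V$. Thus $V(y+f)-V(y)$ is independent of $y$.

Every vector $h$ is a finite sum of unit vectors. Hence $V(y+h)-V(y)=V(h)-V(0)$ for all $y$ and $h$. □

**Proposition 7.4.** *Let $n\ge3$, and let $L:\mathbb R^n\to\mathbb R^n$ be additive with $\langle Le,e\rangle=0$ for all unit vectors $e$. Then $Lx=Ax+Dx$, where $A$ is linear and skew-symmetric and $D$ is a derivation.*

**Proof.** The map $L$ is $\mathbb Q$-linear. For orthonormal $e,f$, the hypothesis applied to $(3e+4f)/5$ gives $\langle Lf,e\rangle=-\langle Le,f\rangle$. Since $\dim e^\perp\ge2$, every $h\in e^\perp$ is a sum of unit vectors of $e^\perp$. So $\langle Lh,e\rangle=-\langle Le,h\rangle$ whenever $h\perp e$.

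For $s\in\mathbb R$, it follows that $L(sh)-sLh$ is orthogonal to every unit vector $e\perp h$. It is therefore a multiple of $h$. This expression is additive in $h$, so comparing $h$, $h'$ and $h+h'$ for independent $h,h'$ shows that the factor does not depend on $h$:
$$L(sh)=sLh+D(s)h .$$
The function $D$ is additive, and expanding $L(sth)$ in two ways gives $D(st)=sD(t)+tD(s)$. The map $Ax=Lx-Dx$ is additive and satisfies $A(sx)=sAx$, so it is linear. For unit vectors, $\langle Ae,e\rangle=-\frac12D(1)=0$. Hence $A$ is skew-symmetric. □

**Proof of Theorem 1.2.** The "if" part is contained in (4).

For the converse, suppose first that $r=1$. By Proposition 7.3, $T(x)=g(x)(Lx+u)$ with $g$ positive and $L$ additive. For a unit vector $e$, relation (6) shows that the sign of $\langle u,e\rangle+k\langle Le,e\rangle$ does not depend on $k\in\mathbb Z$. So $\langle Le,e\rangle=0$, and Proposition 7.4 gives (3).

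For general $r$, apply this to $x\mapsto T(rx)$. Finally, (4) shows that $D(s/r)=0$ for every $s\in\Delta$. □
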